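# The Exact Price of Undersmoothing a Cross-Validated Kernel Smoother by Data-Independent Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Mukherjee, Banerjee and Ritov (2026) undersmooth a self-tuning learner by giving it repeated observations. We determine how well this can work for their main example, the cross-validated Nadaraya–Watson estimator. We take one covariate, a nonnegative compactly supported kernel, independent assignment of copies to $V$ folds, and a final fit on the replicated sample. The multiplicities are arbitrary, provided they do not depend on the data.

We prove that plug-in estimators of smooth functionals have centered root-$n$ normal limits only if the size-biased mean multiplicity tends to an explicit critical value. This value depends on the kernel and on $V$, so no such scheme is model-agnostic. We then find the smallest possible ratio of the asymptotic variance to the efficiency bound. One scheme attains it for all Hölder exponents $\beta>1$, positive Lipschitz design densities, sub-Gaussian errors and smooth derivative-free functionals with a Lipschitz gradient. For the Epanechnikov kernel with two folds the ratio is $28/27$, and within the original two-parameter procedure it is $35/27$. Efficiency is attainable exactly when the critical value equals 2.

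## 1 INTRODUCTION

We observe $Y_i=f(X_i)+\varepsilon_i$ for $1\le i\le n$ and wish to estimate a smooth functional $\tau(f)$. A learner tuned for prediction usually smooths too much for the plug-in estimator $\tau(\hat f)$ to be root-$n$ consistent. A smaller bandwidth can repair this (Goldstein and Messer, 1992; Newey et al., 1998), but the user of a black box cannot set the bandwidth.

Yu et al. (2026) change the input instead. Their procedure `Rep`$(\rho_n,R_n)$ presents a proportion $\rho_n$ of the observations $R_n$ times each. Copies of one observation then appear in both the training and the validation folds, which favors rough fits. Their Theorem 2 states that this makes the Nadaraya–Watson plug-in estimator efficient.

We ask what the best data-independent choice of multiplicities can achieve. Two effects compete. The leakage between folds must cancel the variance penalty of cross-validation almost exactly. Multiplicities are integers, so this cancellation generally requires unequal weights, and unequal weights increase the variance.

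**Main contributions:** All results concern the one-dimensional learner and the data-independent schemes of Section 2.

**(1)** Centered root-$n$ inference forces the size-biased mean multiplicity to converge to a critical value $\kappa_*$, and inflates the variance by at least an explicit factor $\Gamma_*$ (Theorem 1). The multiplicities may be zero or arbitrarily large.

**(2)** For bounded schemes just below $\kappa_*$, the sign of a second-order coefficient decides success. If it is positive, the learner selects $\hat h=n^{-1/2+o_P(1)}$. This adapts to every $\beta>1$ in a single call, with no logarithmic loss (Theorem 2).

**(3)** The bound $\Gamma_*$ is attained (Theorem 3). For the Epanechnikov kernel and two folds we also find the exact optimum within `Rep` (Corollary 4). Both optima exceed 1 there. Thus the efficiency statement of Yu et al. fails when the final fit uses the replicated sample, as it does in their Algorithm 1.

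A threshold for ties in cross-validation is known in density estimation (Silverman, 1986), and it is related to minimal penalties (Birgé and Massart, 2007). What is new here is that valid inference requires sitting at such a threshold, that it can be achieved there, and what it costs.

**Organization** Section 2 fixes the setting, Section 3 states the results, and Section 4 evaluates the constants. Section 5 discusses their scope. Related work and all proofs are in the supplement.

## 2 REPLICATION SCHEMES AND PLUG-IN INFERENCE

### 2.1 Model and Functionals

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, or for the Euclidean norm of a vector.

**Assumption 2.1 (model).** The pairs $(X_i,\varepsilon_i)$ are i.i.d. The density $p$ of $X_i$ is positive and Lipschitz on $[0,1]$. The error is independent of $X_i$, centered and sub-Gaussian, with variance $\sigma^2>0$. The function $f$ belongs to the Hölder class $\mathcal C^\beta[0,1]$ for some $\beta>1$.

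**Assumption 2.2 (SF).** There is a Lipschitz function $t$ such that, for continuous $g$ with $\|g\|_\infty$ small,
$$\tau(f+g)=\tau(f)+\int_0^1 tg+O(\|g\|^2).$$

This is the case $\zeta=0$ of Yu et al., with a Lipschitz gradient. It covers $\int f^2$ and, for positive $f$, $\int f\log f$. The efficiency bound is $\mathsf{Eff}(\tau)=\sigma^2\int t^2/p$.

**Assumption 2.3 (kernel).** $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$ and nonincreasing on $[0,1]$. For some $c,\alpha>0$, $K(u)\ge c(1-|u|)^\alpha$ on $[-1,1]$.

This assumption is in force throughout. It holds for the Epanechnikov-type kernels of Yu et al. Put $K_h=h^{-1}K(\cdot/h)$, $k_0=K(0)$, $k_2=\int K^2$ and $k_3=\int K^3$.

### 2.2 Schemes and the Learner

A *scheme* specifies, for each $n$, deterministic integers $m_1,\dots,m_n\ge0$ with $N=\sum_i m_i\ge1$. The learner receives $m_i$ copies of $(X_i,Y_i)$. Since the data are exchangeable, `Rep` is equivalent to the scheme with $\lfloor\rho_nn\rfloor$ entries equal to $R_n$ and the rest equal to 1. Define
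$$w_i=\frac{m_i}N,\qquad s=\sum_iw_i^2,\qquad \kappa_n=\frac{\sum_im_i^2}{N},\qquad \Gamma_n=ns=\frac{n\kappa_n}{N}.$$

Fix $V\ge2$ and let $\pi=1-1/V$. Each copy is assigned independently and uniformly to one of $V$ folds. For $V=2$ this is the Bernoulli splitting in Appendix B of Yu et al. Let $b_{iv}$ count the copies of observation $i$ in fold $v$, and let $a_{iv}=m_i-b_{iv}$. Set
$$\hat f_h(x)=\frac{\sum_jm_jK_h(x-X_j)Y_j}{\sum_jm_jK_h(x-X_j)},\qquad \mathcal L(h)=\frac1N\sum_{v,i}b_{iv}\big(Y_i-\hat f_{h,v}(X_i)\big)^2,$$
where $\hat f_{h,v}$ uses $a_{jv}$ in place of $m_j$.

A bandwidth $h\in(0,1]$ is *admissible* if $\hat f_h$ is defined on all of $[0,1]$ and every prediction used in $\mathcal L(h)$ is defined. The learner picks an admissible $\hat h$ that minimizes $\mathcal L$ to within $n^{-2}$, or $\hat h=1$ if there is none. It returns $\hat f=\hat f_{\hat h}$.

A scheme is *valid with inflation $\Gamma$* if, whenever Assumptions 2.1 and 2.2 hold,
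$$\sqrt n\big(\tau(\hat f)-\tau(f)\big)\xrightarrow{d}\mathcal N\big(0,\Gamma\,\mathsf{Eff}(\tau)\big).$$

## 3 MAIN RESULTS

Define
$$\theta_*=\frac{k_2}{2k_0-k_2},\qquad \kappa_*=1+\frac{\theta_*}{\pi},\qquad r=\lfloor\kappa_*\rfloor,\qquad \Gamma_*=1+\frac{(\kappa_*-r)(r+1-\kappa_*)}{r(r+1)}.$$
Since $k_2<k_0$, we have $1<\kappa_*<3$. Hence $1\le\Gamma_*\le9/8$, and $\Gamma_*=1$ if and only if $\kappa_*=2$.

### 3.1 A Lower Bound for All Schemes

The lower bound needs only one distribution and two functionals.

**Theorem 1.** *Let $X$ be uniform and $\varepsilon$ Gaussian. Let $f\not\equiv0$ be twice continuously differentiable and vanish near 0 and 1. Consider any scheme. Suppose that $\sqrt n(\tau(\hat f)-\tau(f))$ has a centered normal limit for both $\tau(g)=\int g^2$ and $\tau(g)=\int fg$. Then*
$$\kappa_n\to\kappa_*,\qquad \Gamma_n\to\Gamma\ \text{ for some }\ \Gamma\in[\Gamma_*,\infty),$$
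*and both limiting variances equal $\Gamma\,\mathsf{Eff}(\tau)$.*

The proof first confines $\hat h$ to the range $n^{-1/2}\ll h\ll n^{-1/4}$. There the criterion is, to leading order, a constant plus $Z_n/(nh)$, and $\mathbb EZ_n$ is proportional to $\kappa_*-\kappa_n$. Such a function has no interior minimum unless $Z_n$ vanishes.

### 3.2 Attaining the Bound

At the critical value the next term of the criterion matters. Let
$$\phi_n=\frac{\pi^2}{N}\sum_im_i(m_i-1)(m_i-2),\qquad \delta_n=n^{-1/4}\log^2n,$$
$$\Psi(\phi)=(3k_0^2-2k_3)\phi+(4\theta_*^2+3\theta_*)k_0^2-2(1+3\theta_*)k_3 .$$

**Theorem 2.** *Let Assumption 2.1 hold. Consider a scheme with $1\le m_i\le R$ for a fixed $R$, $0<\kappa_*-\kappa_n\asymp\delta_n$, $\phi_n\to\phi$ and $\Gamma_n\to\Gamma$.*

*(a) If $\Psi(\phi)>0$, the scheme is valid with inflation $\Gamma$, and for every $\eta>0$,*
$$\mathbb P\big(n^{-1/2}\log n\le\hat h\le n^{-1/2+\eta}\big)\to1. \tag{3.1}$$

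*(b) If $\Psi(\phi)<0$, then $\mathbb P(\hat h\le n^{-1/2})\to1$ and the scheme is not valid.*

In part (a), the bandwidth balances the remaining penalty $\delta_n/(nh)$ against the random fluctuation of the criterion, which has size $1/(n\sqrt h)$. The bias does not enter this balance, which is why $\beta$ need not be known.

**Theorem 3.** *There is a scheme, depending only on $K$ and $V$, that is valid with inflation $\Gamma_*$. Hence $\Gamma_*$ is the minimum inflation over all valid schemes.*

The scheme gives almost all observations $r$ or $r+1$ copies. A vanishing fraction receive many more, which makes $\Psi$ positive at no asymptotic cost.

**Corollary 4.**

*(i) No scheme is valid for two learners with different values of $\kappa_*$. In particular, for a given kernel, no scheme is valid for two different numbers of folds.*

*(ii) `Rep` is not valid when $\rho_nn\ge1$ and $\rho_nR_n\to\infty$, the regime analyzed by Yu et al.*

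*(iii) For the Epanechnikov kernel and $V=2$, the minimum inflation over all valid tunings of `Rep` is $35/27$. It is attained by $R_n=3$ and $\rho_n=2/5-\delta_n$ for large $n$. The minimum over all valid schemes is $28/27$.*

## 4 NUMERICAL VALUES

The Epanechnikov kernel has $(k_0,k_2,k_3)=(3/4,\,3/5,\,27/70)$. The triangular kernel has $(k_0,k_2)=(1,\,2/3)$.

| Kernel | Folds $V$ | Critical value $\kappa_*$ | Minimum inflation $\Gamma_*$ |
|---|---|---|---|
| Epanechnikov | 2 | $7/3$ | $28/27$ |
| Epanechnikov | 3 | $2$ | $1$ |
| Epanechnikov | 5 | $11/6$ | $77/72$ |
| Epanechnikov | 10 | $47/27$ | $799/729$ |
| Triangular | 2 | $2$ | $1$ |
| Triangular | 5 | $13/8$ | $143/128$ |

Table 1: Exact asymptotic constants from Theorems 1 and 3.

## 5 CONCLUDING DISCUSSION

**The final fit:** Algorithm 1 of Yu et al. passes only the replicated sample to the learner, and we follow it. Their Section 2.2 also mentions refitting on the original data, and the proof of their Theorem 2 uses unweighted sums. Our lower bound does not cover that variant, which needs access to the selected bandwidth. With such access, the bandwidth of Theorem 2(a) is efficient: apply Appendix D.4 with $w_i=1/n$.

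**Other wrappers and learners:** Theorem 1 does not cover data-dependent multiplicities or several calls to the learner. It concerns centered limits, and does not exclude a root-$n$ rate with a bias of the same order. We have not treated signed kernels, higher dimensions or random features.

**Finite samples:** The sequence $\delta_n$ decays slowly. Our constructions identify the asymptotic limit of replication and are not proposed as practical tuning rules.

# Supplementary Materials

Appendix A reviews related work and Appendix B collects tools. Appendices C and D prove Theorems 1 and 2. Appendix E proves Theorem 3 and Corollary 4.

## A Related Work

**Ties and dependence in cross-validation.** Silverman (1986) showed that least-squares cross-validation for a density degenerates when the number of tied pairs per observation exceeds a constant depending on the kernel. Up to the convention for counting pairs, that constant is $\theta_*$. See also Chiu (1991) and Żychaluk and Patil (2008). Positively correlated errors have a similar effect in regression (Hart, 1991). These works treat the effect as a failure to be corrected. Using it deliberately is the idea of Yu et al. (2026).

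**Minimal penalties.** Selected complexity jumps when a penalty crosses a minimal level (Birgé and Massart, 2007; Arlot and Bach, 2009; Lacour et al., 2016; Arlot, 2019). Replication acts as a reduction of the penalty. Theorem 2 works at a polynomially small distance from the jump, where the second-order effect of the random design decides the outcome. The analysis of cross-validation noise through quadratic forms is classical (Härdle et al., 1988). The factor $\Gamma_n$ is the design effect of Kish (1965).

**Black-box functional estimation.** Balakrishnan et al. (2023), Gu et al. (2026) and Gu (2026) give structure-agnostic minimax rates. Our lower bound is of a different kind. It gives an exact variance constant for a class of procedures, in a model where efficient estimators exist.

## B Auxiliary Results

"With high probability" means with probability tending to one. For a locally Lipschitz function of $h$, write $|Z|_*=|Z|+|h\,\partial_hZ|$, defined for almost every $h$. This quantity is submultiplicative, and $|K_h(u)|_*\lesssim h^{-1}\mathbf 1\{|u|\le h\}$.

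We use three elementary facts.

**(F1)** If $J\subset(0,1]$ is an interval of length at least $\log 2$ in the variable $\log h$, then
$$\mathbb E\sup_JZ(h)^2\lesssim\int_J\mathbb E|Z(h)|_*^2\,\frac{dh}h.$$
This is the one-dimensional Sobolev inequality in $\log h$.

**(F2)** For independent pairs $(X_j,\xi_j)$,
$$\mathbb E\sup_{I\text{ interval}}\Big|\sum_j\big(\xi_j\mathbf 1_I(X_j)-\mathbb E\,\xi_j\mathbf 1_I(X_j)\big)\Big|\lesssim\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}.$$
To see this, symmetrize, order the $X_j$, and apply Doob's inequality. By integration by parts, $\mathbf 1_I$ may be replaced by any $g$ at the cost of a factor $\|g\|_\infty+\mathrm{TV}(g)$.

**(F3)** If $W_n\ge0$, and both $U_n$ and $U_n+W_n$ converge in law to distributions with mean zero, then $W_n=o_P(1)$. Indeed, every joint subsequential limit has $W\ge0$ and $\mathbb EW=0$.

Define
$$T_h=\sum_jw_j\varepsilon_jK_h(\cdot-X_j),\qquad D_h=\sum_jw_jK_h(\cdot-X_j),\qquad \bar D_h=\mathbb ED_h,\qquad e_h=T_h/D_h,$$
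$$r_h(x)=\bar D_h(x)^{-1}\int_0^1K_h(x-y)\big(f(y)-f(x)\big)p(y)\,dy .$$
Uniformly in $h\le1$, we have $\bar D_h\asymp1$, $|\bar D_h|_*\lesssim1$ and $|r_h|_*\lesssim h$. Since $K\ge0$, whenever $\hat f_h$ is defined,
$$\|\hat f_h-f-e_h\|_\infty\le\|f'\|_\infty h. \tag{B.1}$$

**Lemma 5.** *Let Assumption 2.1 hold and let $s\to0$.*

*(i) For deterministic $h_1\le1$,*
$$\sup_{h\le h_1}h\,\Big|\|T_h\|^2-\sum_jw_j^2\varepsilon_j^2\|K_h(\cdot-X_j)\|^2\Big|=O_P(s\sqrt{h_1}).$$

*(ii) If $\tilde h\le1$ is any random bandwidth with $\tilde h/\sqrt s\to\infty$ in probability, then*
$$\|\hat f_{\tilde h}-f-r_{\tilde h}\|^2=O_P(s/\tilde h),\qquad \|\hat f_{\tilde h}-f\|_\infty=O_P(\tilde h+\sqrt s/\tilde h).$$

*(iii) If in addition $\tilde h=o_P(1)$, then for Lipschitz $t$,*
$$\int t\,(\hat f_{\tilde h}-f-r_{\tilde h})=\sum_jw_j\varepsilon_j\frac{t(X_j)}{p(X_j)}+o_P(\sqrt s).$$

*Proof.* Let $g_{h,j}(x)$ be a centered function of $(X_j,\varepsilon_j)$ with
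$$|g_{h,j}(x)|_*\lesssim(1+|\varepsilon_j|)\big(1+h^{-1}\mathbf 1\{|x-X_j|\le h\}\big).$$
For $j\ne l$, the kernel $\langle g_{h,j},g_{h,l}\rangle$ and its $h$-derivative are degenerate, and $\mathbb E|\langle g_{h,j},g_{h,l}\rangle|_*^2\lesssim1/h$. Hence the off-diagonal part $U_h$ of $\|\sum_jw_jg_{h,j}\|^2$ satisfies $\mathbb E|hU_h|_*^2\lesssim s^2h$. By (F1), $\sup_{h\le h_1}h|U_h|=O_P(s\sqrt{h_1})$. This proves (i).

The diagonal part is at most $Ch^{-1}\sum_jw_j^2(1+|\varepsilon_j|)^2$. Therefore
$$\sup_{h\le1}h\,\Big\|\sum_jw_jg_{h,j}\Big\|^2=O_P(s). \tag{B.2}$$

We have $\hat f_h-f-r_h=G_h/(1+\Delta_h)$, where $\Delta_h=D_h/\bar D_h-1$ and
$$G_h(x)=\bar D_h(x)^{-1}\sum_jw_jK_h(x-X_j)\big(Y_j-f(x)-r_h(x)\big).$$
Bound (B.2) applies to both $G_h$ and $\Delta_h$. By (F2), $\sup_hh(\|\Delta_h\|_\infty+\|T_h\|_\infty)=O_P(\sqrt s)$. Together with (B.1), these bounds prove (ii).

By Cauchy–Schwarz, replacing $G_{\tilde h}/(1+\Delta_{\tilde h})$ by $G_{\tilde h}$ in (iii) costs $O_P(s/\tilde h)=o_P(\sqrt s)$. Next write
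$$\int tG_h=\sum_jw_j\Big(\varepsilon_j\frac{t(X_j)}{p(X_j)}+\gamma_{h,j}\Big),$$
where the $\gamma_{h,j}$ are independent and centered. Since $t$, $p$ and $f$ are Lipschitz, the substitution $x=X_j+hz$ gives $|\gamma_{h,j}|_*\lesssim h(1+|\varepsilon_j|)$ when $X_j\in[2h,1-2h]$. Otherwise $|\gamma_{h,j}|_*\lesssim1+|\varepsilon_j|$. Thus $\mathbb E|\gamma_{h,j}|_*^2\lesssim h$, and (F1) gives
$$\sup_{h\le h_1}\Big|\sum_jw_j\gamma_{h,j}\Big|=O_P(\sqrt{sh_1}).$$
Choose $h_1\to0$ with $\mathbb P(\tilde h\le h_1)\to1$. □

**The criterion as a quadratic form.** Let $S_v$ be the matrix with $\hat f_{h,v}(X_i)=(S_vY)_i$. Put $B_v=\mathrm{diag}(b_{iv}/N)$ and $u_v=(I-S_v)(f(X_i))_{i\le n}$. Then
$$\mathcal L(h)-\sum_iw_i\varepsilon_i^2=\mathcal B_h+2\langle g_h,\varepsilon\rangle+\varepsilon^\top A_h\varepsilon, \tag{B.3}$$
where
$$\mathcal B_h=\sum_vu_v^\top B_vu_v,\qquad g_h=\sum_v(I-S_v)^\top B_vu_v,$$
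$$A_h=\sum_v(I-S_v)^\top B_v(I-S_v)-\mathrm{diag}(w).$$
Since $\sum_vB_v=\mathrm{diag}(w)$, we also have
$$A_h=\sum_v\big(S_v^\top B_vS_v-B_vS_v-S_v^\top B_v\big). \tag{B.4}$$

## C Proof of Theorem 1

We have $\int\hat f^2-\int f^2=2\int f(\hat f-f)+\|\hat f-f\|^2$. So (F3) gives
$$\|\hat f-f\|^2=o_P(n^{-1/2}). \tag{C.1}$$
Steps 1–4 apply to any bandwidth selector. Cross-validation enters in Step 5.

### C.1 Locating the Bandwidth and Bounding the Weights

**Step 1: $\sqrt n\,\hat h\to\infty$ in probability.** Fix $L$ and condition on the design. Consider those $h\le Ln^{-1/2}$ for which $\hat f_h$ is defined. The $n$ windows must cover $[0,1]$, so $h\ge1/(2n)$.

Write $e_h(x)=\sum_jW_j(x)\varepsilon_j$, where $\sum_jW_j=1$. With high probability every window contains at most $C\sqrt n$ design points. Then $\sum_jW_j(x)^2\ge cn^{-1/2}$, whatever the multiplicities.

Choose $\asymp\sqrt n$ intervals $I$ of length $Ln^{-1/2}$, separated by more than $2Ln^{-1/2}$. The variables $Q_I=\int_Ie_h^2$ are conditionally independent. They satisfy $\mathbb EQ_I\ge c/n$ and, by Gaussianity, $\mathbb EQ_I^2\le3(\mathbb EQ_I)^2$. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $1/12$. Hoeffding's inequality now gives
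$$\|e_h\|^2\ge cn^{-1/2} \tag{C.2}$$
except with conditional probability $e^{-c\sqrt n}$.

To make this uniform, let $|h-h'|\le n^{-C}$ with $C$ large. Discard those $x$ for which $\big||x-X_j|-h\big|\le n^{-4}$ for some $j$. They have measure $O(n^{-3})$. At any other $x$, Assumption 2.3 shows that each $K((x-X_j)/h)$ either vanishes at both bandwidths or changes by a factor $1+O(n^{-2})$. The same then holds for each $W_j(x)$. Hence $\|e_h-e_{h'}\|\lesssim n^{-3/2}\max_j|\varepsilon_j|$.

A union bound over a net of polynomial size extends (C.2) to all the bandwidths considered. By (B.1) and (C.1), $\mathbb P(\hat h\le Ln^{-1/2})\to0$.

**Step 2: $s\to0$.** Otherwise, since $s\le\max_jw_j$, we may assume $w_1\ge c$ along a subsequence. For any constant $C$, the event
$$\Big\{\varepsilon_1\ge C,\ \ \sum_{j>1}w_j|\varepsilon_j|\le2\sigma\Big\}$$
has probability bounded away from zero. For $C$ large it implies $e_h(x)\ge1+\|f'\|_\infty$ whenever $|x-X_1|\le h/2$. By (B.1), $\|\hat f-f\|^2\ge\hat h/2$ on this event. This contradicts (C.1) and Step 1.

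**Step 3: $\hat h/\sqrt s\to\infty$ in probability.** Fix $L$. Uniformly over $h\le L\sqrt s$, (F2) and Lemma 5(i) give
$$\|D_h\|_\infty\le O_P(1)\frac{\sqrt s}h,\qquad h\|T_h\|^2\ge\frac{k_2}2\sum_jw_j^2\varepsilon_j^2-o_P(s).$$
The variable $Q=\sum_jw_j^2\varepsilon_j^2/(s\sigma^2)$ satisfies $\mathbb Ee^{-\lambda Q}\le(1+2\lambda)^{-1/2}$. Taking $\lambda=1/x$ gives $\mathbb P(Q\le x)\le e\sqrt x$.

Since $\|e_h\|\ge\|T_h\|/\|D_h\|_\infty$, the infimum of $\|e_h\|^2/h$ over this range is bounded away from zero in probability. The bias in (B.1) is $o(\sqrt h)$ on this range. But (C.1) and Step 1 give $\|\hat f-f\|^2/\hat h=o_P(1)$. Hence $\mathbb P(\hat h\le L\sqrt s)\to0$.

**Step 4: $\Gamma_n$ converges and $\hat h=o_P(n^{-1/4})$.** Lemma 5(ii) and (C.1) give $\|r_{\hat h}\|=o_P(1)$. The map $h\mapsto\|r_h\|$ is continuous on $(0,1]$. It is also positive, because $r_h<0$ at a maximizer of $f$ that lies in the closure of $\{f<\max f\}$. Thus $\hat h=o_P(1)$.

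Extend $f$ by zero. For small $h$,
$$\int fr_h=-\frac12\iint K(z)\big(f(x+hz)-f(x)\big)^2\,dz\,dx=-(c_f+o(1))h^2,\qquad c_f>0.$$
Put $\Lambda_n=\sqrt n\sum_jw_jf(X_j)\varepsilon_j$. By Lemma 5(iii),
$$\sqrt n\int f(\hat f-f)=\Lambda_n-(c_f+o_P(1))\sqrt n\,\hat h^2+o_P(\sqrt{\Gamma_n}). \tag{C.3}$$
The variable $\Lambda_n$ is symmetric, with variance $\Gamma_n\sigma^2\|f\|^2$ and fourth moment $O(\Gamma_n^2)$. So $\Lambda_n\le-c\sqrt{\Gamma_n}$ with probability at least $c$. The bias term in (C.3) is also negative, and tightness of the left side forces $\Gamma_n=O(1)$.

Now apply (F3) along subsequences on which $\Lambda_n$ converges in law. It gives $\sqrt n\,\hat h^2=o_P(1)$. Hence $\Lambda_n$ converges to the assumed normal limit. Its fourth moments are bounded, so its variances converge and $\Gamma_n\to\Gamma$. By (C.1), both limiting variances are $\Gamma\,\mathsf{Eff}(\tau)$.

### C.2 Criticality and the Variance Bound

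**Step 5: $\kappa_n\to\kappa_*$.** We now have $s\asymp1/n$. Choose $\omega\to\infty$ with $\omega\le\log n$, so slowly that with high probability both $\hat h/2$ and $2\hat h$ lie in
$$H=[\omega^2n^{-1/2},\ n^{-1/4}/\omega].$$
Put $\tilde a_{jv}=a_{jv}/(\pi N)$ and $\tilde b_{jv}=b_{jv}/N$. Both are $O(w_j)$.

Let $\mathcal E$ be the event that, for every $v$ and every interval $I\subset[0,1]$, the sums of $w_j$, $\tilde a_{jv}$ and $V\tilde b_{jv}$ over $\{j:X_j\in I\}$ are all within $\omega n^{-1/2}$ of $|I|$. This event does not involve $\varepsilon$, and $\mathbb P(\mathcal E)\to1$ by (F2). We work on $\mathcal E$, with $h\in H$.

Integration by parts gives $\sum_j\tilde a_{jv}K_h(x-X_j)=\bar D_h(x)+O(1/\omega)$, and the same holds for $D_h$. Here $\bar D_h\ge1/2$, and $\bar D_h=1$ on $[h,1-h]$. So every $h\in H$ is admissible, and
$$|(S_v)_{ij}|_*\lesssim\frac{w_j}h\mathbf 1\{|X_i-X_j|\le h\},\qquad |(A_h)_{jl}|_*\lesssim\frac{w_jw_l}h\mathbf 1\{|X_j-X_l|\le2h\},$$
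$$|(u_v)_i|_*\lesssim h,\qquad |(g_h)_j|_*\lesssim hw_j .$$
We multiply each term of (B.3) by $nh$ and bound it uniformly on $H$.

*Bias.* The function $y\mapsto K_h(x-y)(f(y)-f(x))$ has supremum and variation $O(1)$, and integral $O(h^2)$. Hence $|(u_v)_i|\lesssim h^2+\omega n^{-1/2}$ and $nh\mathcal B_h\lesssim\omega^2h\to0$.

*Linear term.* We have $\mathbb E\mathbf 1_{\mathcal E}|nh\langle g_h,\varepsilon\rangle|_*^2\lesssim nh^4$. By (F1), the supremum over $H$ is $O_P(\omega^{-2})$.

*Off-diagonal term.* We have $\mathbb E\mathbf 1_{\mathcal E}|nh\sum_{j\ne l}(A_h)_{jl}\varepsilon_j\varepsilon_l|_*^2\lesssim n^2s^2h\lesssim h$. By (F1), the supremum is $o_P(1)$.

*Diagonal term.* If $X_j\in[2h,1-2h]$, then $h\sum_i\tilde b_{iv}K_h(X_i-X_j)^2=k_2/V+O(1/\omega)$. By (B.4),
$$h(A_h)_{jj}=z_j+O(w_j^2/\omega),\qquad z_j=\sum_v\Big(\frac{k_2}V\tilde a_{jv}^2-2k_0\tilde a_{jv}\tilde b_{jv}\Big).$$
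The other indices have $X_j$ within $2n^{-1/4}$ of an endpoint. The sum of $nw_j^2\varepsilon_j^2$ over all such indices has mean $O(n^{-1/4})$.

Put $Z_n=n\sum_jz_j\varepsilon_j^2$, which does not depend on $h$. We have shown that
$$\sup_{h\in H}\Big|nh\Big(\mathcal L(h)-\sum_iw_i\varepsilon_i^2\Big)-Z_n\Big|=o_P(1).$$
Comparing $\hat h$ with $2\hat h$ gives $Z_n\le o_P(1)$. Comparing it with $\hat h/2$ gives $Z_n\ge-o_P(1)$. Since $|z_j|\lesssim w_j^2$, the sequence $Z_n$ is bounded in $L^2$. Therefore $\mathbb EZ_n\to0$.

The binomial moments are
$$\mathbb Ea_{jv}^2=\pi m_j+\pi^2m_j(m_j-1),\qquad \sum_v\mathbb Ea_{jv}b_{jv}=\pi m_j(m_j-1).$$
They give
$$\mathbb EZ_n=\sigma^2(2k_0-k_2)\frac nN(\kappa_*-\kappa_n)=\sigma^2(2k_0-k_2)\,\Gamma_n\Big(\frac{\kappa_*}{\kappa_n}-1\Big).$$
Since $\Gamma_n\ge1$, we conclude that $\kappa_n\to\kappa_*$.

**Step 6: integrality.** Every integer $m$ satisfies $(m-r)(m-r-1)\ge0$. Summing over the $m_i$ and dividing by $N$ gives $r(r+1)\,n/N\ge2r+1-\kappa_n$. Hence
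$$\Gamma_n\ge\frac{\kappa_n(2r+1-\kappa_n)}{r(r+1)}\longrightarrow\Gamma_*.\qquad\square$$

## D Proof of Theorem 2

Write $\mu=nh$, $\ell=\log^2n$ and $K_{ij}=K((X_i-X_j)/h)$. We consider $h\in[1/n,1]$.

Let $\mathcal P_M$ be the class of models in which $\|f\|_\infty$, $\|1/p\|_\infty$, $1/\sigma$, the sub-Gaussian norm of $\varepsilon$, and the Lipschitz constants of $f$ and $p$ are at most $M$. All estimates in D.1–D.3 are uniform over $\mathcal P_M$, and so is the conclusion (3.1).

### D.1 A Truncated Criterion

For an interval $I$ and a fold $v$, consider three counts: the number of $j$ with $X_j\in I$, the number of these with $a_{jv}\ge1$, and the number with $b_{jv}\ge1$. Let $\mathcal G$ be the event that all three lie in $[cn|I|,Cn|I|]$ for every $v$ and every $I\subset[0,1]$ with $|I|\ge\ell/(4n)$. Chernoff bounds on a grid give $\mathbb P(\mathcal G)\to1$.

Let $d_{iv}=\mu^{-1}\sum_ja_{jv}K_{ij}$. Choose $c_0>0$ small enough for two properties to hold:

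- On $\mathcal G$, we have $d_{iv}\ge2c_0$ whenever $\mu\ge\ell$.
- The mean of $d_{iv}$ given $X_i$ is at least $4c_0$, even after omitting the term $j=i$ and any one other term.

Let $\chi$ be 0 on $[0,c_0]$, 1 on $[2c_0,\infty)$, and linear in between. Define
$$\tilde{\mathcal L}(h)=\frac1N\sum_{v,i}b_{iv}\chi(d_{iv})\big(Y_i-\hat f_{h,v}(X_i)\big)^2-\sum_iw_i\varepsilon_i^2,$$
omitting terms with $\chi=0$. For admissible $h$,
$$\mathcal L(h)-\sum_iw_i\varepsilon_i^2\ge\tilde{\mathcal L}(h). \tag{D.1}$$
On $\mathcal G$, every $h\ge\ell/n$ is admissible and equality holds.

From now on $B_v=\mathrm{diag}(b_{iv}\chi(d_{iv})/N)$, and rows of $S_v$ with $\chi=0$ are set to zero. With these definitions the right side of (B.3) equals $\tilde{\mathcal L}(h)$. Formula (B.4) still holds on $\mathcal G$ for $\mu\ge\ell$.

Because of the cutoff, $\mathcal B_h$, $g_h$ and $A_h$ are Lipschitz in $h$ with deterministic constants polynomial in $n$. It therefore suffices to prove the uniform bounds below on a net of polynomial size.

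### D.2 The Trace to Second Order

**Lemma 6.** *There is a deterministic sequence $\Psi_n\to\Psi(\phi)$ such that, with high probability and uniformly in $h\in[1/n,1]$,*
$$\mu\operatorname{tr}A_h=(2k_0-k_2)\frac nN(\kappa_*-\kappa_n)+\frac{\Psi_n}{\mu}\Big(\frac n{\pi N}\Big)^2\int_0^1\frac1p+O\big(\mu^{-3/2}+h+n^{-1/3}\big).$$

*Proof.* For fixed $(i,v)$ put
$$U=\sum_{j\ne i}a_{jv}K_{ij},\qquad Q=\sum_{j\ne i}a_{jv}^2K_{ij}^2,\qquad z=a_{iv}k_0.$$
Row $i$ of $I-S_v$ has squared norm $(U^2+Q)/(U+z)^2$ when $\chi(d_{iv})>0$. Hence $\operatorname{tr}A_h=N^{-1}\sum_{v,i}b_{iv}\xi_{iv}$, where
$$\xi_{iv}=\chi(d_{iv})-1+\chi(d_{iv})F,\qquad F=\frac{Q-2zU-z^2}{(U+z)^2}.$$
Always $0\le Q\le Rk_0U$. On this cone, $\chi F$ is $O(1/\mu)$ and is $O(\mu^{-2})$-Lipschitz in $(U,Q)$.

*The mean.* Condition on $X_i=x$ and on the folds of observation $i$. Then $U$ and $Q$ are sums of independent bounded terms. Their means $\bar U,\bar Q$ are of order $\mu$, and their $q$-th absolute central moments are $O(\mu^{q/2})$.

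Outside an event of probability $O(e^{-c\mu})$ we have $|U-\bar U|\le c_0\mu$. In that case $\chi=1$ and
$$F=\frac Q{U^2}-\frac{2z}U+\frac{3z^2}{U^2}-\frac{2zQ}{U^3}+O(\mu^{-3}).$$
Taylor expansion about $(\bar U,\bar Q)$ gives the conditional mean
$$\mathbb E\xi_{iv}=\frac{\bar Q}{\bar U^2}-\frac{2z}{\bar U}+\frac{3\bar Q\operatorname{Var}U}{\bar U^4}-\frac{2\operatorname{Cov}(U,Q)}{\bar U^3}-\frac{2z(\operatorname{Var}U+\bar Q)}{\bar U^3}+\frac{3z^2}{\bar U^2}+O(\mu^{-5/2}). \tag{D.2}$$

Put $\theta_n=\pi(\kappa_n-1)$. The sums $\sum_j\mathbb Ea_{jv}^k$ for $k=1,2,3$ equal $\pi N$, $\pi N(1+\theta_n)$ and $\pi N(1+3\theta_n+\phi_n)$. Let $x\in[h,1-h]$ and $\lambda=\pi Nhp(x)$. Up to factors $1+O(h)$,
$$\bar U=\lambda,\qquad \bar Q=\operatorname{Var}U=\lambda(1+\theta_n)k_2,\qquad \operatorname{Cov}(U,Q)=\lambda(1+3\theta_n+\phi_n)k_3 .$$
Given that one copy of observation $i$ lies in fold $v$, the count $a_{iv}$ is $\mathrm{Bin}(m_i-1,\pi)$. Therefore
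$$\frac1N\sum_{v,i}\mathbb Eb_{iv}a_{iv}=\theta_n,\qquad \frac1N\sum_{v,i}\mathbb Eb_{iv}a_{iv}^2=\theta_n+\phi_n .$$
Averaging (D.2) with the weights $b_{iv}/N$ gives
$$\frac{(1+\theta_n)k_2-2\theta_nk_0}{\lambda}+\frac{\Psi_n}{\lambda^2}+O\big(n^{-1}+\mu^{-5/2}\big),$$
where
$$\Psi_n=3(1+\theta_n)^2k_2^2-2(1+3\theta_n+\phi_n)k_3-4\theta_n(1+\theta_n)k_0k_2+3(\theta_n+\phi_n)k_0^2 .$$
The first numerator equals $\pi(2k_0-k_2)(\kappa_*-\kappa_n)$. Since $(1+\theta_*)k_2=2\theta_*k_0$, we have $\Psi_n\to\Psi(\phi)$. Points within $h$ of the boundary contribute $O(h/\mu)=O(1/n)$. Integrating against $p$ proves the formula for $\mu\,\mathbb E\operatorname{tr}A_h$.

*Concentration.* Resample $X_j$ and the folds of observation $j$. Besides $j$, this affects only those $i$ with $X_i$ within $h$ of the old or new $X_j$. Their number $n_j$ has $L^q$ norm $O_q(\mu)$.

With probability $1-O(\mu e^{-c\mu})$, every affected cutoff equals 1 both before and after resampling. Then $N\operatorname{tr}A_h$ changes by $O(1/\mu+n_j/\mu^2)$. In all cases it changes by $O(1+n_j/\mu)$. So the change has $L^q$ norm $O_q(1/\mu)$.

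Burkholder's inequality for the Doob martingale gives
$$\|\operatorname{tr}A_h-\mathbb E\operatorname{tr}A_h\|_{L^q}\lesssim_q n^{-1/2}/\mu.$$
Markov's inequality with $q$ large, followed by a union bound over the net, finishes the proof. □

### D.3 The Selected Bandwidth

Condition on the design and the folds, within $\mathcal G$. The entries of $S_v$ are nonnegative and $O(\mu^{-1})\mathbf 1\{|X_i-X_j|\le h\}$. Its row sums are at most 1 and its column sums are $O(1+\ell/\mu)$. Thus $\|S_v\|_{\rm op}^2\lesssim\ell$ and $\|g_h\|^2\lesssim\ell\mathcal B_h/n$. Also $\mathcal B_h\lesssim h^2$. By the sub-Gaussian tail bound, with high probability and for all $h$,
$$2|\langle g_h,\varepsilon\rangle|\le\mathcal B_h+Cn^{-1}\log^3n.$$

For $\mu\ge\ell$, formula (B.4) gives
$$|(A_h)_{jl}|\lesssim\frac{\mathbf 1\{|X_j-X_l|\le2h\}}{n\mu},\qquad \|A_h\|_F^2\lesssim\frac1{n\mu},\qquad \|A_h\|_{\rm op}\lesssim\frac1n. \tag{D.3}$$
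For $\mu<\ell$ we use $\|A_h\|_F\le\sqrt n\|A_h\|_{\rm op}\lesssim\ell/\sqrt n$.

Put $\Xi_h=\varepsilon^\top A_h\varepsilon-\sigma^2\operatorname{tr}A_h$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), for each $C'$ there is a $C$ such that $|\Xi_h|\le C\|A_h\|_F\log n$ with probability at least $1-n^{-C'}$.

Combine these bounds with Lemma 6. With high probability, uniformly in $h\in[1/n,1]$,
$$\mu\tilde{\mathcal L}(h)=\delta_n'+\frac{\psi_n}\mu+\mu\Xi_h+\mu\Pi_h+O\big(\mu^{-3/2}+n^{-1/3}+h\log^3n\big). \tag{D.4}$$
Here $0<\delta_n'\asymp\delta_n$, $0\le\Pi_h\lesssim h^2$, and $|\mu\Xi_h|\lesssim\sqrt h\log n+n^{-1/3}$. The number $\psi_n$ has the sign of $\Psi(\phi)$, and $|\psi_n|\asymp1$.

**Part (b).** At $\mu=\ell$, (D.4) gives $\tilde{\mathcal L}\le-c/\ell^2$. For $h\ge n^{-1/2}$ it gives $\tilde{\mathcal L}(h)\ge-Cn^{-1/2}\log^3n$. So $\hat h<n^{-1/2}$ with high probability. By Step 1 of Appendix C, the scheme is not valid.

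**Part (a).** We may assume $\eta<1/10$. Choose a constant $\mu_0\ge1$ such that $\psi_n/\mu$ exceeds the $O(\mu^{-3/2})$ term whenever $\mu\ge\mu_0$. The largest spacing of the design, multiplied by $n$, tends to infinity in probability. So with high probability no $h\le\mu_0/n$ is admissible.

Since $n^{-1/4}\log^{3/2}n=o(\delta_n)$, (D.4) yields
$$\tilde{\mathcal L}(h)>0\quad\text{for }\ \mu_0/n\le h\le n^{-1/2}\log n, \tag{D.5}$$
$$\tilde{\mathcal L}(h)\ge-Cn^{-3/4-\eta/2}\log^3n\quad\text{for }\ h\ge n^{-1/2+\eta}. \tag{D.6}$$
It remains to find a bandwidth that beats both bounds.

Fix $J$ and $0<\eta_1<\dots<\eta_J<\eta$, and let $h_k=n^{-1/2+\eta_k}$. Let $M_k$ be $n\sqrt{h_k}A_{h_k}$ with its diagonal set to zero. Divide (D.4) by $\sqrt{h_k}$. Every term other than the one with $\Xi$ tends to zero; for the term with $\Pi$ this uses $nh_k^{5/2}\to0$. By (D.3), the diagonal part of the remaining term has variance $O(1/(nh_k))$. Hence
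$$n\sqrt{h_k}\,\tilde{\mathcal L}(h_k)=\varepsilon^\top M_k\varepsilon+o_P(1).$$
Again by (D.3),
$$\|M_k\|_F\lesssim1,\qquad \|M_k\|_{\rm op}\lesssim\sqrt{h_k}\to0,\qquad |\operatorname{tr}(M_kM_l)|\lesssim\sqrt{h_k/h_l}\to0\quad(k<l).$$

We also have $\|M_k\|_F\gtrsim1$. To see this, take $h=h_k$. On $\mathcal G$ there are at least $cn\mu$ pairs $(j,l)$ with $a_{j1},a_{l1}\ge1$ and $h<|X_j-X_l|\le3h/2$. For these pairs the negative terms in (B.4) vanish. At least $c\mu$ indices $i$ with $b_{i1}\ge1$ have $X_i$ within $h/8$ of the midpoint of the pair. Each contributes at least $c/(n\mu^2)$ to $(S_1^\top B_1S_1)_{jl}$. So $(A_h)_{jl}\gtrsim1/(n\mu)$, which gives the claim.

We use the following consequence of de Jong (1987). Let the $\varepsilon_j$ be i.i.d. and centered, with kurtosis bounded uniformly in $n$. Let $M$ be symmetric with zero diagonal and $\|M\|_{\rm op}/\|M\|_F\to0$. Then $\varepsilon^\top M\varepsilon/(\sqrt2\,\sigma^2\|M\|_F)$ converges to $\mathcal N(0,1)$.

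Apply this to linear combinations of the $M_k/\|M_k\|_F$. It shows that the $J$ standardized forms converge jointly to independent standard normals. Write $\Phi$ for the standard normal distribution function. With probability at least $1-\Phi(1)^J-o(1)$, some $k$ satisfies
$$\tilde{\mathcal L}(h_k)\le-cn^{-3/4-\eta_k/2}.$$
This is below the bounds in (D.5) and (D.6) by more than $n^{-2}$, and (D.1) is an equality at $h_k$. Since $J$ is arbitrary, (3.1) follows.

### D.4 From the Bandwidth to Validity

This step uses only (3.1), $\Gamma_n\to\Gamma$ and $\sqrt n\max_jw_j\to0$.

By symmetry of $K$, we have $r_h=O(h^{\beta\wedge2})$ on $[h,1-h]$. Elsewhere $r_h=O(h)$. So $\int|r_h|\lesssim h^{\beta\wedge2}$. Since $\beta>1$, taking $\eta$ small in (3.1) gives $\int tr_{\hat h}=o_P(n^{-1/2})$.

Lemma 5(ii) gives $\|\hat f-f\|_\infty=o_P(1)$ and
$$\|\hat f-f\|^2=O_P\big(\hat h^2+(n\hat h)^{-1}\big)=o_P(n^{-1/2}).$$
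Assumption 2.2 and Lemma 5(iii) now give
$$\sqrt n\big(\tau(\hat f)-\tau(f)\big)=\sqrt n\sum_jw_j\varepsilon_j\frac{t(X_j)}{p(X_j)}+o_P(1).$$
By the Lindeberg theorem, the limit is $\mathcal N(0,\Gamma\,\mathsf{Eff}(\tau))$. □

## E Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $\nu$ be a distribution on $\{1,\dots,R\}$ with mean $\kappa_*$. For large $n$, mix it with a point mass at 1, given weight $\delta_n$, and call the result $\nu^{(n)}$. Give multiplicity $k$ to a number of observations proportional to $\nu^{(n)}_k/k$, rounded so that the numbers sum to $n$. Then
$$\kappa_n=\kappa_*-(\kappa_*-1)\delta_n+O(1/n),$$
$$\Gamma_n\to\kappa_*\sum_k\frac{\nu_k}k,\qquad \phi_n\to\pi^2\sum_k\nu_k(k-1)(k-2).$$

For large $R$, choose $\nu$ as follows. Put mass $R^{-3/2}$ at $R$. Put the remaining mass on two consecutive integers, with conditional mean
$$\frac{\kappa_*-R^{-1/2}}{1-R^{-3/2}}.$$
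Write $\Gamma^{(R)}$ and $\phi^{(R)}$ for the resulting limits.

As $R\to\infty$, the sum $\sum_k\nu_k/k$ tends to the piecewise linear interpolant of $k\mapsto1/k$ at $\kappa_*$, namely $(2r+1-\kappa_*)/(r(r+1))$. So $\Gamma^{(R)}\to\Gamma_*$. Meanwhile $\phi^{(R)}\gtrsim\sqrt R$. Since $k_3\le k_0^2$, the coefficient of $\phi$ in $\Psi$ is positive. Hence $\Psi(\phi^{(R)})>0$ for all large $R$.

By Theorem 2(a) and its uniformity, there is an increasing sequence $n_R\ge R^4$ with the following property. For $n\ge n_R$, the $R$-th scheme satisfies $|\Gamma_n-\Gamma^{(R)}|\le1/R$ and
$$\inf_{\mathcal P_R}\mathbb P\big(n^{-1/2}\log n\le\hat h\le n^{-1/2+1/R}\big)\ge1-1/R.$$
Use the $R$-th scheme for $n_R\le n<n_{R+1}$. Every model satisfying Assumption 2.1 belongs to $\mathcal P_R$ for large $R$, so (3.1) holds. Moreover $\Gamma_n\to\Gamma_*$ and $\max_jw_j\le n^{-3/4}$. Appendix D.4 gives validity, and Theorem 1 gives minimality. □

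*Proof of Corollary 4.* By Theorem 1, validity implies $\kappa_n\to\kappa_*$. This proves (i), since $\kappa_*$ is strictly decreasing in $V$.

For `Rep`, with $\rho=\lfloor\rho_nn\rfloor/n$,
$$\kappa_n=\frac{1-\rho+\rho R_n^2}{1-\rho+\rho R_n}.$$
This diverges under the conditions of (ii).

For (iii), we have $\theta_*=2/3$ and $\kappa_*=7/3$, so $\Gamma_*=28/27$. Summing the identity $(m_i-1)(m_i-R_n)=0$ gives
$$\Gamma_n=\kappa_n\Big(1-\frac{\kappa_n-1}{R_n}\Big).$$
Since $\kappa_n\le R_n$, a valid tuning has $R_n\ge3$ for large $n$. Its inflation is therefore at least $\frac73\big(1-\frac49\big)=\frac{35}{27}$.

Conversely, take $R_n=3$ and $\rho_n=2/5-\delta_n$. Then $0<7/3-\kappa_n\asymp\delta_n$, $\Gamma_n\to35/27$ and $\phi_n\to1/3$. For this kernel,
$$\Psi(\phi)=\frac{513}{560}\phi-\frac{53}{280},\qquad\text{so}\qquad \Psi(1/3)=\frac{13}{112}>0 .$$
Theorem 2(a) applies. □
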